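\documentclass[pre,aps,onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Scaling of higher-order spacing ratios in Gaussian random matrices of every dimension: uniform bounds and limits of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The density of the $k$-th order spacing ratio of a Gaussian random matrix of dimension $2k+1$ is known to behave as $r^{\beta'}$ near zero and as $r^{-2-\beta'}$ near infinity, where $\beta'=\beta k(k+1)/2+k-1$. These laws are proved here for every dimension, every position in the spectrum, every real $\beta\ge0$ and every Schur-concave weight, a class that includes all convex potentials. The density is bounded above and below, for all $r$, by multiples of the Wigner-like surmise of index $\beta'$. The factors are explicit and depend only on $k$ and $\beta$, so the bounds persist in bulk and edge limits. For Gaussian ensembles with $\beta>0$, the surmise also gives the correct relative size of the next term at both ends. In the bulk limit, however, it is never exact, and for fixed $\beta>0$ its total variation distance from the true law tends to one as $k\to\infty$.
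\end{abstract}

\maketitle

\section{Introduction}

Random matrix theory supplies the reference statistics against which the spectra of nuclei, chaotic cavities and many-body Hamiltonians are tested \cite{Mehta,ForresterBook}. Level spacings depend on the local density of states, which must be estimated and divided out before any comparison. Ratios of spacings, introduced by Oganesyan and Huse \cite{OH}, avoid this step. For ordered levels $E_1<\dots<E_N$, the non-overlapping ratio of order $k$ is
\begin{equation}
r_i^{(k)}=\frac{E_{i+2k}-E_{i+k}}{E_{i+k}-E_i},\qquad 1\le i\le N-2k .
\end{equation}
For $k=1$, Atas, Bogomolny, Giraud and Roux \cite{ABGR} obtained from $3\times3$ Gaussian matrices of Dyson index $\beta$ the Wigner-like surmise
\begin{equation}\label{surmise}
P(r,\beta)=\frac1{Z_\beta}\frac{(r+r^2)^\beta}{(1+r+r^2)^{1+3\beta/2}} .
\end{equation}
For higher orders, simulations of large matrices led Tekur, Bhosale and Santhanam \cite{TBS} to a scaling relation for the density $P^k$ of $r^{(k)}$:
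\begin{equation}\label{scaling}
P^k(r)=P(r,\beta'),\qquad \beta'=\frac{k(k+1)}2\,\beta+k-1 .
\end{equation}

Analytical support was given by Bhosale \cite{Bhosale}, whose paper is the starting point of this one. For the Gaussian ensemble with $N=2k+1$, in a calculation written for integer $\beta$, it derives the two power laws implied by Eq.~(\ref{scaling}):
\begin{equation}\label{powers}
P^k(r)\sim C_0\,r^{\beta'}\quad(r\to0),\qquad P^k(r)\sim C_\infty\,r^{-2-\beta'}\quad(r\to\infty).
\end{equation}
Large matrices, for which Eq.~(\ref{scaling}) was proposed, are not covered there. The argument for $r\to\infty$ also needs a reflection symmetry that is lost at the edges of a larger spectrum. For $k=1$, examples with small $N$ had suggested that the exponents depend neither on $N$ nor on the potential \cite{ABGVV}.

Several related results are available. For $k=1$ and $\beta=2$, the bulk density can be computed from Fredholm determinants or differential equations \cite{ABGR,Nishigaki}. Corrections to the analogous surmise for higher-order spacings are discussed in Ref.~\cite{Shir}, and large orders are examined numerically in Ref.~\cite{Rout}. Assiotis and Najnudel \cite{AN} found the leading behavior of the bulk correlation functions when several points merge, and Fang \cite{Fang} found the first correction. To reach the ratio from correlation functions one must still exclude intervening levels and integrate over all sizes of the denominator. The method used here works directly with the ordered levels.

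We consider the joint density
\begin{equation}\label{jpdf}
\Delta(E)^\beta\,W(E)\quad\text{on }E_1<\dots<E_N,\qquad \Delta(E)=\prod_{j<l}|E_j-E_l| ,
\end{equation}
where the Borel function $W:\RR^N\to[0,\infty)$ includes the normalization. Write $y\prec x$ if $y$ is a convex combination of coordinate permutations of $x$. The weight is \emph{Schur-concave} if $y\prec x$ implies $W(y)\ge W(x)$. Every symmetric log-concave weight has this property. In particular it holds for $W\propto\prod_je^{-V(E_j)}$ with $V:\RR\to(-\infty,\infty]$ convex. This covers the Gaussian ensembles, and the Laguerre and Jacobi ensembles with nonnegative exponents. The classical chiral ensembles and the circular ensembles are also covered (Sec.~\ref{sec:block}).

\begin{theorem}\label{thm1}
Let $\beta\ge0$ be real, $k\ge1$, $N\ge2k+1$ and $1\le i\le N-2k$, and let $W$ be Schur-concave. Put $\kappa=\beta'+1$ and $K=(20k)^\kappa$. Then $r_i^{(k)}$ has a continuous density $P^k$, and for all $r>0$
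\begin{equation}\label{global}
\frac{\kappa}{16K}\le\frac{P^k(r)}{\min(r^{\beta'},\,r^{-2-\beta'})}\le\kappa K .
\end{equation}
The function $r^{-\beta'}P^k(r)$ is nonincreasing and $r^{2+\beta'}P^k(r)$ is nondecreasing. Their respective limits $C_0$ at zero and $C_\infty$ at infinity satisfy
\begin{equation}\label{ends}
(1+2kr)^{-4\kappa}\le\frac{P^k(r)}{C_0r^{\beta'}}\le1,\qquad
(1+2k/r)^{-4\kappa}\le\frac{P^k(r)}{C_\infty r^{-2-\beta'}}\le1 .
\end{equation}
For fixed $k$ and $\beta$, these statements also hold for finite mixtures of such laws and for weak limits of mixtures. If mixtures $P^k_n$ converge weakly to $P^k$, then $P_n^k/P^k\to1$ uniformly on $(0,\infty)$.
\end{theorem}

The surmise $P(r,\beta')$ is itself an instance of the theorem, with order one, three levels and the same $\kappa$. Dividing the two estimates gives
\begin{equation}\label{compare}
\frac1{16}(400k)^{-\kappa}\le\frac{P^k(r)}{P(r,\beta')}\le16\,(400k)^{\kappa}\qquad(r>0).
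\end{equation}
So the scaling relation holds up to a factor independent of $r$, $N$, $i$ and $W$. The growth of $K$ cannot be avoided in this class: for all $k$ and $\beta$ there is a convex potential with $C_\infty\ge\frac\kappa2(k/22)^\kappa$.

The second result extends the agreement by one order. Put $\gamma=(k+1)\beta$ and
\begin{equation}
\epsilon(r)=\begin{cases}r^2,&\gamma>1,\\ r^2\log(1/r),&\gamma=1,\\ r^{1+\gamma},&\gamma<1.\end{cases}
\end{equation}
These are the three scales that Fang \cite{Fang} found for merging points in the bulk.

\begin{theorem}\label{thm2}
Let $\beta>0$ and $W\propto\prod_je^{-V(E_j)}$ with $V$ convex. Suppose that $i+2k<N$ or that the ensemble is Gaussian. Then, for $0<r\le1/2$,
\begin{equation}\label{second}
P^k(r)=C_0\,r^{\beta'}\Big[1-\Big(1+\frac{\beta'}2\Big)r+O(\epsilon(r))\Big]
=C_0Z_{\beta'}\,P(r,\beta')\,\big[1+O(\epsilon(r))\big].
\end{equation}
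If $i>1$ or the ensemble is Gaussian, then $P^k(r)=C_\infty Z_{\beta'}P(r,\beta')[1+O(\epsilon(1/r))]$ for $r\ge2$. The implied constants depend only on $k$ and $\beta$, and the estimates pass to mixtures and weak limits.
\end{theorem}

The third result shows where the agreement stops. Let $P^k_\infty(r,\beta)$ be the limit as $N\to\infty$ of the Gaussian ratio density averaged over $i$. We show below that it exists and is the ratio density at a typical point of the bulk process $\mathrm{Sine}_\beta$. The right side of Eq.~(\ref{scaling}) may be read either as the formula (\ref{surmise}) or as the true nearest neighbor density $P^1_\infty(r,\beta')$.

\begin{theorem}\label{thm3}
Let $\beta>0$.

(a) For all $k\ge1$ and $b\ge0$, the densities $P^k_\infty(\cdot,\beta)$ and $P(\cdot,b)$ do not coincide on any nonempty open interval.

(b) For fixed $\beta$ and $k\to\infty$, the total variation distance from $P^k_\infty(\cdot,\beta)$ to each of $P(\cdot,\beta')$ and $P^1_\infty(\cdot,\beta')$ is $1-O((\log k)^{-1/3})$.
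\end{theorem}

The proofs use convexity of the logarithmic interaction between ordered levels. This convexity was used to prove log-concavity of gaps by Baslingker, Krishnapur and Madiman \cite{BKM}, and concentration bounds by Johnston \cite{Johnston}. Rescaling a block of levels is a known device in level repulsion estimates \cite{EY}. The additional observation here is that Schur-concavity survives integration over all levels outside a block, and then determines the law of the shape of the block up to a bounded factor.

Section~\ref{sec:block} carries out this reduction. Sections~\ref{sec:general} and \ref{sec:infty} prove Theorem~\ref{thm1}, and Sec.~\ref{sec:next} proves Theorem~\ref{thm2}. The two parts of Theorem~\ref{thm3} occupy Secs.~\ref{sec:bulk} and \ref{sec:largek}. Uncorrelated levels are considered in Sec.~\ref{sec:poisson}, and Sec.~\ref{sec:summary} concludes.

\section{Results: Block of consecutive levels}\label{sec:block}

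Schur-concavity of nonnegative functions is preserved by products, by integration over a parameter, by freezing some coordinates, and by the substitutions $x\mapsto tx+s$. Here a scalar added to a vector is added to each coordinate.

Two further examples fit Eq.~(\ref{jpdf}) with a symmetric log-concave weight. The positive levels of a classical chiral ensemble have $W\propto\prod_{j<l}(E_j+E_l)^\beta\prod_jE_j^ae^{-E_j^2}\one\{E_j>0\}$ with $a\ge0$. The spacings following a uniformly chosen eigenphase of a circular ensemble are obtained from
\[
W\propto e^{-(\sum_jE_j)^2}\prod_{j<l}\left[\frac{\sin((E_j-E_l)/2)}{E_j-E_l}\right]^\beta\one\{|E_j-E_l|<2\pi\}.
\]

Consider a block $E_i,\dots,E_{i+m-1}$ with $m\ge3$. Denote its coordinates by $x=(x_0,\dots,x_{m-1})$ and the remaining levels by $y_1<\dots<y_{N-m}$, with $y_0=-\infty$ and $y_{N-m+1}=\infty$. The block has density $\Delta(x)^\beta H(x)$ on $x_0<\dots<x_{m-1}$, where
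\begin{equation}\label{H}
H(x)=\int\Delta(y)^\beta\,W(x,y)\prod_a\psi_y(x_a)\,dy,\qquad
\psi_y(t)=\one\{y_{i-1}<t<y_i\}\prod_{l=1}^{N-m}|t-y_l|^\beta .
\end{equation}
We use this formula for all $x\in\RR^m$. Each $\psi_y$ is log-concave, so $H$ is Schur-concave.

Next we integrate out position and size:
\begin{equation}\label{F}
F(x)=\int_0^\infty t^{D_m-1}\int_\RR H(tx+s)\,ds\,dt,\qquad D_m=m-1+\frac{m(m-1)}2\,\beta .
\end{equation}
Then $F$ is Schur-concave, and $F(tx+s)=t^{-D_m}F(x)$ for $t>0$. Translate and rescale the block so that two chosen levels lie at $-1$ and $0$. The Jacobian is $t^{m-2}$ and the Vandermonde factor contributes $t^{\beta m(m-1)/2}$. Hence the other $m-2$ coordinates have probability density $\Delta^\beta F$.

Write $\diam x=\max_ax_a-\min_ax_a$.

\begin{lemma}\label{lem1}
Let $x,z\in\RR^m$ be nondecreasing and nonconstant, and let $\theta=(m-1)\diam z/\diam x$. Then
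\begin{equation}\label{Fadd}
F(x+z)\ge(1+\theta)^{-D_m}F(x).
\end{equation}
Moreover, $c\le(\diam x)^{D_m}F(x)\le C$, with positive constants depending only on $m$ and $\beta$.
\end{lemma}

\begin{proof}
Let $\bar x$ be the mean of the coordinates. For $1\le l\le m-1$ put
\[
T_l(x)=\sum_{a<l}(\bar x-x_a)=\sum_{j=1}^{m-1}\frac{\min(j,l)\,(m-\max(j,l))}{m}\,(x_j-x_{j-1}).
\]
For nondecreasing vectors, $y-\bar y\prec x-\bar x$ if and only if $T_l(y)\le T_l(x)$ for all $l$. This is the classical criterion for majorization \cite{MOA}.

For fixed $l$, the coefficients in the last sum lie between $\min(l,m-l)/m$ and $l(m-l)/m$. The quotient of these numbers is at most $m-1$, so $T_l(z)\le\theta\,T_l(x)$. Since $T_l$ is linear, Schur-concavity and homogeneity give both Eq.~(\ref{Fadd}) and $F(z)\ge\theta^{-D_m}F(x)$.

The latter inequality shows that the values of $(\diam x)^{D_m}F(x)$ differ by at most a factor $(m-1)^{D_m}$. Their size is fixed by the condition that $\Delta^\beta F$ integrates to one over $-1=x_0<\dots<x_{m-1}=0$.
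\end{proof}

\section{Results: General $k$ and $N$ case}\label{sec:general}

Take $m=2k+1$ and write $D=D_{2k+1}$. Note that $\kappa=k+\beta k(k+1)/2$ and $D+1\le4\kappa$. A block with denominator normalized to one has the form
\[
x(u,v,r)=(-u_k,\dots,-u_1,\,rv_0,\dots,rv_k),
\]
where $0<u_1<\dots<u_k=1$ and $0=v_0<\dots<v_k=1$. Let $du$ and $dv$ denote Lebesgue measure in the $k-1$ free coordinates of each vector; for $k=1$ they are unit point masses. The volume element is $r^{k-1}du\,dv\,dr$. The differences among the last $k+1$ coordinates supply the factor $r^{\beta k(k+1)/2}$. Therefore $P^k(r)=r^{\beta'}\Phi(r)$, with
\begin{equation}\label{Phi}
\Phi(r)=\iint\Delta(u)^\beta\Delta(v)^\beta\prod_{a=1}^k\prod_{b=0}^k(u_a+rv_b)^\beta\,F(x(u,v,r))\,du\,dv .
\end{equation}
By Lemma~\ref{lem1}, $\Phi(r)$ is finite and positive for every $r\ge0$.

Let $0\le r<s$. The product in Eq.~(\ref{Phi}) does not decrease when $r$ is replaced by $s$. The vector $x(u,v,s)-x(u,v,r)$ is nondecreasing with diameter $s-r$, while $\diam x(u,v,r)\ge1$. Equation~(\ref{Fadd}) thus gives $\Phi(s)\ge(1+2k(s-r))^{-D}\Phi(r)$.

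For the opposite direction we measure distances from the center of the last $k+1$ levels. For fixed $v$, set
\[
\bar v=\frac1{k+1}\sum_{b=0}^kv_b,\qquad \rho=\frac r{1+r\bar v},\qquad q_a=\frac{u_a+r\bar v}{1+r\bar v},\qquad z=\rho\,(v-\bar v).
\]
Up to the order of coordinates, $x(u,v,r)=r\bar v+(1+r\bar v)(-q,z)$. The condition $u_1>0$ becomes $\min_bz_b>-q_1$. Changing variables from $u$ to $q$ produces the factor $1+r\bar v$ to the power
\[
k-1+\frac{k(k-1)}2\beta+k(k+1)\beta-D=-\kappa-1 .
\]
Consequently
\begin{equation}\label{PhiG}
\Phi(r)=\int\Delta(v)^\beta\,(1+r\bar v)^{-\kappa-1}\,G\big(\rho(v-\bar v)\big)\,dv,
\end{equation}
where, for $z\in\RR^{k+1}$ with zero sum,
\begin{equation}\label{G}
G(z)=\int\limits_{0<q_1<\dots<q_k=1}\Delta(q)^\beta\prod_{b=0}^k\chi_q(z_b)\,F(-q,z)\,dq,\qquad
\chi_q(t)=\one\{t>-q_1\}\prod_{a=1}^k(q_a+t)^\beta .
\end{equation}

Since $\chi_q$ is log-concave, $G$ is Schur-concave. A vector $z$ with zero sum satisfies $tz\prec z$ for $0\le t\le1$, and $\rho$ increases with $r$. Hence the integrand of Eq.~(\ref{PhiG}) is nonincreasing in $r$. We have shown that
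\begin{equation}\label{key}
\big(1+2k(s-r)\big)^{-4\kappa}\,\Phi(r)\le\Phi(s)\le\Phi(r),\qquad 0\le r\le s .
\end{equation}
In particular $\Phi$ is continuous, and the first half of Eq.~(\ref{ends}) holds with $C_0=\Phi(0)$.

Integrating that lower bound over $0<r<1/(6k)$ gives $1\ge C_0\,\kappa^{-1}(6k)^{-\kappa}(4/3)^{-4\kappa}$. As $6(4/3)^4<20$, we obtain
\begin{equation}\label{C0}
C_0\le\kappa K .
\end{equation}

\section{Case of $r\to\infty$ and uniform bounds}\label{sec:infty}

The reflection $E\mapsto-E$ takes a Schur-concave weight to another one and inverts the ratio. The ensemble itself need not be invariant. Equations~(\ref{key}) and (\ref{C0}) therefore apply to the density $r^{-2}P^k(1/r)$, that is, to
\[
\widetilde\Phi(r)=r^{-2-\beta'}P^k(1/r).
\]
This proves the second monotonicity statement, the second half of Eq.~(\ref{ends}), and $C_\infty\le\kappa K$. The upper bound in Eq.~(\ref{global}) follows.

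For the lower bound put $p=P^k(1)$. The two monotonicity statements give
\[
p\,\min(r^{\kappa-1},r^{-\kappa-1})\le P^k(r)\le p\,\max(r^{\kappa-1},r^{-\kappa-1}).
\]
Thus $P^k(r)\le\min(\kappa Kr^{\kappa-1},pr^{-\kappa-1})$ for $r\le1$, and $P^k(r)\le\min(pr^{\kappa-1},\kappa Kr^{-\kappa-1})$ for $r\ge1$. Since
\[
\int_0^\infty\min(ar^{\kappa-1},br^{-\kappa-1})\,dr=\frac{2\sqrt{ab}}\kappa ,
\]
normalization gives $1\le4\sqrt{p\kappa K}/\kappa$. Hence $p\ge\kappa/(16K)$, which proves Eq.~(\ref{global}).

The inequalities (\ref{global}) and (\ref{key}) are linear in the density, so they hold for mixtures. They show that $\Phi$ and $\widetilde\Phi$ are uniformly bounded, uniformly Lipschitz and bounded away from zero on $[0,1]$. By the Arzel\`a--Ascoli theorem, every sequence of mixtures has a subsequence along which both converge uniformly on $[0,1]$. The limiting function is a probability density by dominated convergence, and it obeys the same inequalities. Along this subsequence the quotient of the densities tends to one uniformly on $(0,\infty)$. If the original sequence converges weakly, all subsequential limits agree. This completes the proof of Theorem~\ref{thm1}.

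To see that the size of $K$ is needed, take $N=2k+1$ and $W\propto\prod_je^{-E_j}\one\{E_j>0\}$. By homogeneity, $\sum_jE_j$ has a gamma law with mean $D+1\le4\kappa$. Since $E_{k+1}-E_1\le\sum_jE_j/(k+1)$, the event $E_{k+1}-E_1\le8\kappa/k$ has probability at least $1/2$. Moving $E_N$ to the right by $\kappa$ multiplies the density by at least $e^{-\kappa}$, and maps this event into $\{r\ge k/8\}$. Using Eq.~(\ref{ends}),
\[
\tfrac12e^{-\kappa}\le\PP(r\ge k/8)\le C_\infty\,\kappa^{-1}(k/8)^{-\kappa}.
\]
As $8e<22$, this gives $C_\infty\ge\frac\kappa2(k/22)^\kappa$.

\section{Results: Next-order term}\label{sec:next}

We now assume the hypotheses of Theorem~\ref{thm2}. Constants $c,C>0$ in this section depend only on $k$ and $\beta$. The main step is to show that
\begin{equation}\label{flat}
0\le G(0)-G(z)\le C\epsilon(r)\qquad\text{if }\ \sum_bz_b=0\ \text{ and }\ \max_b|z_b|\le r\le\tfrac12 .
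\end{equation}
The left inequality is Schur-concavity. The right one needs regularity that is uniform in $N$ and $V$, and this comes from the integral over translations in Eq.~(\ref{F}).

For a convex function $U:\RR\to(-\infty,\infty]$ and $x\in\RR^m$, write
\[
p_x(s)=e^{-\sum_aU(x_a+s)},\qquad I_U(x)=\int_\RR p_x(s)\,ds,\qquad \nabla_hU(t)=U(t+h)+U(t-h)-2U(t).
\]
For a product weight, Eqs.~(\ref{H}) and (\ref{F}) take the form
\begin{equation}\label{mix}
F(x)=\int I_U(x)\,\mathcal M(dU)
\end{equation}
with a positive measure $\mathcal M$ independent of $x$. Indeed, substitute $s\mapsto ts$ in Eq.~(\ref{F}) and take $U(\xi)=V(t\xi)-\log\psi_y(t\xi)$. Then $\mathcal M$ collects the integrations over $t$ and $y$.

\begin{lemma}\label{lem2}
Suppose that $[\xi-\delta,\xi+\delta]\subset[\min x,\max x]$ and $0<h\le\delta/(m+2)$. Then
\[
\int p_x(s)\,\nabla_hU(\xi+s)\,ds\le8(m+2)^2\,\frac{h^2}{\delta^2}\,I_U(x/2),
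\]
where the integrand is taken to be zero when $p_x(s)=0$.
\end{lemma}

\begin{proof}
Translating $x$ and $\xi$ together, we may assume $\bar x=0$. Let $n=\lfloor\delta/((m+2)h)\rfloor\ge1$ and $\eta=nh$, so that $\delta\ge(m+2)\eta$. We first claim that every convex $U$ that is finite on $[\min x,\max x]$ satisfies
\begin{equation}\label{convex}
\sum_aU(x_a)-\nabla_\eta U(\xi')\ge\frac12\sum_a\big[U(x_a/2+t')+U(x_a/2-t')\big]
\end{equation}
whenever $|\xi'-\xi|\le\eta$ and $|t'|\le\eta$. All the arguments lie in that interval, because $2\eta\le\delta$ and both $\max x$ and $-\min x$ are at least $\diam x/m\ge2\eta$.

Only finitely many values of $U$ occur, and affine functions give equality. By piecewise linear interpolation it suffices to treat $U=|\cdot-\tau|$. Put $S=\sum_a|x_a-\tau|$. From $|x_a/2\pm t'-\tau|\le\frac12|x_a-\tau|+\frac12|\tau\mp2t'|$, the right side of Eq.~(\ref{convex}) is at most $\frac12S+\frac m2\max(|\tau|,2\eta)$. So it is enough that
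\[
S-m\max(|\tau|,2\eta)\ge4\,(\eta-|\xi'-\tau|)_+ .
\]
First, $S\ge\diam x\ge2\delta\ge2m\eta+4\eta$. Second,
\[
S-m|\tau|=2\min\Big(\sum_a(x_a-\tau)_+,\ \sum_a(\tau-x_a)_+\Big)\ge0 .
\]
If $|\xi'-\tau|<\eta$, then $|\xi-\tau|<2\eta$ and this quantity is at least $2(\delta-2\eta)\ge4\eta$. The claim follows.

Let $|t|\le\eta$ and $p_x(s+t)>0$. Apply Eq.~(\ref{convex}) to $U(\cdot+s+t)$ with $\xi'=\xi-t$. Using $a\le e^a$ and the arithmetic--geometric mean inequality, we get
\[
p_x(s+t)\,\nabla_\eta U(\xi+s)\le\tfrac12\big[p_{x/2}(s+t+t')+p_{x/2}(s+t-t')\big].
\]
Averaging over $|t'|\le\eta$ bounds the left side by $M(s)=\frac1{2\eta}\int_{-2\eta}^{2\eta}p_{x/2}(s+t')\,dt'$. This bound does not depend on $t$, and $\int M=2I_U(x/2)$.

Finally, second differences of $U$ are nonnegative, and
\[
\sum_{|j|<n}(n-|j|)\,\nabla_hU(\cdot+jh)=\nabla_\eta U,\qquad\sum_{|j|<n}(n-|j|)=n^2 .
\]
Shifting the integration variable in each term yields
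\[
n^2\int p_x(s)\nabla_hU(\xi+s)\,ds=\int\sum_{|j|<n}(n-|j|)\,p_x(s+jh)\,\nabla_hU(\xi+s+jh)\,ds\le\int M(s)\,ds .
\]
Since $n\ge\delta/(2(m+2)h)$, the lemma follows.
\end{proof}

Now let $m\in\{2k+1,2k+2\}$, let $k+1$ coordinates of $x$ be zero, and let $x^z$ be obtained by replacing them with a vector $z$ as in Eq.~(\ref{flat}). Bounding $U$ by its chord on $[s-r,s+r]$ gives
\begin{equation}\label{chord}
p_{x^z}(s)\ge p_x(s)\Big[1-\frac{k+1}2\nabla_rU(s)\Big].
\end{equation}
If $[-\delta,\delta]\subset[\min x,\max x]$, then Lemma~\ref{lem2}, Eq.~(\ref{mix}) and $F(x/2)=2^{D_m}F(x)$ imply
\begin{equation}\label{Fflat}
F(x^z)\ge F(x)\,(1-Cr^2/\delta^2)_+ .
\end{equation}
The restriction $r\le\delta/(m+2)$ has been removed by taking $C\ge(m+2)^2$.

\emph{The case $i+2k<N$.} Let $F^+$ be the function (\ref{F}) for the block enlarged by $E_{i+2k+1}$. Equations~(\ref{H}) and (\ref{F}), with $D_{2k+2}=D+1+(2k+1)\beta$, give
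\[
F(x)=\int_{\max x}^\infty\prod_a(y-x_a)^\beta\,F^+(x,y)\,dy .
\]
Hence $G(z)=\int dq\int_0^\infty J_z(q,y)\,dy$, where
\[
J_z(q,y)=\Delta(q)^\beta\prod_a(y+q_a)^\beta\prod_b\big[\chi_q(z_b)\,(y-z_b)_+^\beta\big]\,F^+(-q,z,y).
\]
Take $\delta=\min(q_1,y)$. Equation~(\ref{Fflat}) applies to $F^+$. The product over $b$ obeys the same relative bound. To see this, note that $\log[\chi_q(t)(y-t)^\beta]$ has second derivative at least $-4\gamma/\delta^2$ on $|t|\le\delta/2$, and that the linear Taylor terms cancel because $\sum_bz_b=0$. For $r>\delta/2$ the bound is trivial. Thus
\[
J_0-J_z\le CJ_0\min(1,r^2/\delta^2).
\]
Lemma~\ref{lem1} gives $J_0\le Cq_1^\gamma y^\gamma(1+y)^{-D-1-\gamma}$. Equation~(\ref{flat}) now follows from $\int_0^1t^\gamma\min(1,r^2/t^2)\,dt\le C\epsilon(r)$. The range $y>1$ contributes no larger order, and for $k=1$ one simply has $q_1=1$.

\emph{The Gaussian case with $i+2k=N$.} All other levels lie to the left of the block. Each $U$ in Eq.~(\ref{mix}) is then smooth on a right half-line or on $\RR$, with $U''$ nonincreasing. For $x=(-q,0,\dots,0)$ we therefore have $\nabla_rU(s)\le\nabla_rU(s-\frac12)$ whenever $p_x(s)>0$. Using Lemma~\ref{lem2} with $\xi=-\frac12$ and $\delta=\frac12$ in Eq.~(\ref{chord}) gives $F(-q,z)\ge F(-q,0)(1-Cr^2)_+$. Treat the factors $\chi_q$ in Eq.~(\ref{G}) as above, with $\delta=q_1$. The integrand at $z=0$ is at most $Cq_1^\gamma$, so Eq.~(\ref{flat}) follows again.

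Lemma~\ref{lem1} also gives $G(0)\ge c$. Let $\langle\cdot\rangle$ denote the average with weight $\Delta(v)^\beta dv$. The reflection $v_b\mapsto1-v_{k-b}$ shows that $\langle\bar v\rangle=\frac12$. Inserting Eq.~(\ref{flat}) in Eq.~(\ref{PhiG}), we obtain
\begin{equation}\label{expansion}
\frac{\Phi(r)}{\Phi(0)}=\big\langle(1+r\bar v)^{-\kappa-1}\big\rangle+O(\epsilon(r))=1-\Big(1+\frac{\beta'}2\Big)r+O(\epsilon(r)).
\end{equation}
The function $(1+r)^{\beta'}(1+r+r^2)^{-1-3\beta'/2}$ has the same linear term, which proves Eq.~(\ref{second}). Reflection gives the statement at infinity. After multiplication by $\Phi(0)$, the bounds are linear in $\Phi$, so they pass to mixtures and limits as in Sec.~\ref{sec:infty}. Theorem~\ref{thm2} is proved.

The condition on $i$ cannot be dropped for general $V$. Three levels with uniform weight on an interval have $F\propto(\diam x)^{-2-3\beta}$ and $\Phi\propto(1+r)^{-2-2\beta}$, whose linear term is different.

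\section{Case of $N\to\infty$}\label{sec:bulk}

Let $\beta>0$. We normalize the simple stationary point process $\mathrm{Sine}_\beta$ to unit density, and write $\NN(I)$ for its number of points in $I$. Four published facts will be used.

(S1) For $W\propto\exp(-\beta\sum_jE_j^2/4)$ and fixed $|\xi|<2$, the points $\varrho(\xi)\sqrt N(E_j-\xi\sqrt N)$ converge in law to $\mathrm{Sine}_\beta$, where $\varrho(\xi)=\sqrt{4-\xi^2}/2\pi$ \cite{VV}. The eigenphases of the circular ensemble, multiplied by $N/2\pi$, have the same limit \cite{KS,Nakano}.

(S2) Given the points outside a bounded interval $\Lambda$ and the number inside, the inside points $X_a$ have density proportional to $\Delta(X)^\beta\prod_a\omega(X_a)$. Here $\omega(X)=\lim_{p\to\infty}\prod|1-X/\lambda|^\beta$, the product running over points $\lambda\notin\Lambda$ with $|\lambda|\le p$, and the limit exists almost surely \cite{DHLM}.

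(S3) The gap probability satisfies $\PP(\NN[0,t]=0)\le Ce^{-ct^2}$ \cite{VV}. The overcrowding probability satisfies $\PP(\NN[0,1]\ge n)=\exp(-\frac\beta2n^2\log n+O(n^2))$ \cite{HV}.

(S4) As $t\to\infty$, $(\NN[0,t]-t)/\sqrt{\log t}$ converges in law to a centered Gaussian of variance $2/(\beta\pi^2)$ \cite{KVV}.

A typical point is described by the Palm expectation $\EE^0=\EE\sum_{\lambda_0\in[0,1)}$, where the sum marks each point in $[0,1)$ in turn. The other points are labeled in increasing order. Put $s_1=\lambda_k-\lambda_0$, $s_2=\lambda_{2k}-\lambda_k$ and $r=s_2/s_1$.

For a bounded continuous $g\ge0$,
\[
\frac1N\sum_ig(r_i^{(k)})=\int d\xi\,\sum_ig(r_i^{(k)})\,\one\{0\le\sqrt N(E_i-\xi\sqrt N)<1\}.
\]
By (S1) and Fatou's lemma, the expectation has lower limit at least $\int_{-2}^2\varrho(\xi)\,d\xi\;\EE^0g(r)=\EE^0g(r)$. Applying this also to $\sup g-g$ proves convergence. By Theorem~\ref{thm1}, the limit $P^k_\infty(\cdot,\beta)$ therefore exists uniformly and is the density of $r$ under $\PP^0$. It satisfies the estimates of Theorems~\ref{thm1} and \ref{thm2}.

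Put $L=s_1+s_2$ and $w=s_1/L=1/(1+r)$. Under the surmise of index $b$, the density of $w$ is
\begin{equation}\label{wsurmise}
Z_b^{-1}\,[w(1-w)]^b\,(1-w+w^2)^{-1-3b/2}.
\end{equation}
This function is holomorphic for $0<\operatorname{Re}w<1$, $|\operatorname{Im}w|<\sqrt3/2$, and it is unbounded as $w\to(1+\mathrm i\sqrt3)/2$. By the identity theorem, Theorem~\ref{thm3}(a) is a consequence of the following lemma.

\begin{lemma}\label{lem3}
Under $\PP^0$, the density of $w$ extends holomorphically to the whole strip $0<\operatorname{Re}w<1$.
\end{lemma}

\begin{proof}
Condition on all points except $\lambda_1,\dots,\lambda_{2k-1}$, and rescale by $\lambda\mapsto(\lambda-\lambda_0)/L$. Let $0=x_0<\dots<x_{2k}=1$ be the image of the block, and let $y$ run over the images of the other points. The conditional density is proportional to $\Delta(x)^\beta\prod_{a=1}^{2k-1}\phi(x_a)$, with
\[
\phi(t)=e^{\alpha t}\prod_y\big[(1-t/y)\,e^{t/y}\big]^\beta .
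\]
The real number $\alpha$ is determined by the conditioning. To obtain this, apply (S2) in $[-R,R]$ and freeze all but the interior points of the block starting at the $j$-th point of that interval. The conditions that the block starts in $[0,1)$ and ends before $R$ involve only frozen points. Sum over $j$ and let $R\to\infty$. The displayed form of $\phi$ uses $\sum_yy^{-2}<\infty$, which follows from the unit density.

Parametrize the block as $x(w)=w+(-wu_k,\dots,-wu_1,(1-w)v_0,\dots,(1-w)v_k)$. The conditional density of $w$ is
\[
f_*(w)\propto[w(1-w)]^{k-1}\iint\prod_{a<a'}\big(x_{a'}(w)-x_a(w)\big)^\beta\prod_{a=1}^{2k-1}\phi(x_a(w))\,du\,dv .
\]
Each difference is a nonzero combination of $w$ and $1-w$ with nonnegative coefficients. In the strip it has positive real part, as does each $1-x_a(w)/y$. With principal powers, $f_*$ is therefore holomorphic there.

Write $w=\sigma+\mathrm i\tau$, and restrict $w$ to a closed rectangle $Q$ in the strip. Constants may now depend on $Q$, but not on the configuration. For each difference, the real part is its value at $\sigma$, and the modulus of the imaginary part is at most $C$ times the real part. In particular $x_a(w)=t+\mathrm it'$ with $t=x_a(\sigma)$ and $|t'|\le C\min(t,1-t)$. For $y\notin[0,1]$ this gives $|t'|/|y-t|\le C/|2y-1|$, and $(2y-1)^2\ge(1+y^2)/2$. Hence
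\[
\frac{|\phi(t+\mathrm it')|}{\phi(t)}=\prod_y\Big(1+\frac{t'^2}{(y-t)^2}\Big)^{\beta/2}\le e^{CS},\qquad
S=\sum_{j\in\mathbb Z}\frac1{1+(\lambda_j-\lambda_0)^2/L^2}-\sum_{a=1}^{2k-1}\frac1{1+x_a^2}.
\]
Here $S$ involves only the frozen points. It follows that $|f_*(\sigma+\mathrm i\tau)|\le Ce^{CS}f_*(\sigma)$. Since $f_*$ is a probability density on $(0,1)$, the area integral of $|f_*|$ over $Q$ is at most $Ce^{CS}$. The mean value property gives a bound of the same form for the supremum of $|f_*|$ on any compact subset of the strip. So $\EE^0f_*$ is holomorphic, provided that $\EE^0e^{CS}<\infty$ for every $C>0$.

To prove this, let $\NN_l=\NN[l,l+1)$ and split according to $n-1<L\le n$. On this event the interval $[1,n-1]$ contains fewer than $2k$ points, and
\[
S\le S_n:=\sum_{l\in\mathbb Z}c_{n,l}\,\NN_l,\qquad c_{n,l}=\frac1{1+(|l|-1)_+^2/n^2},\qquad\sum_lc_{n,l}\le3+\pi n\le7n .
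\]
There are $\NN_0\le e^{S_n}$ choices of the marked point. The Cauchy--Schwarz inequality, followed by Jensen's inequality and stationarity, gives
\[
\EE^0\big[e^{CS};\,n-1<L\le n\big]\le\PP\big(\NN[1,n-1]<2k\big)^{1/2}\,\big(\EE\,e^{14(C+1)n\NN_0}\big)^{1/2}.
\]
On the event in the first factor, one of $2k$ equal subintervals is empty. By (S3), that factor is $O(e^{-cn^2})$. By (S3) again, $\EE e^{a\NN_0^2}<\infty$ for every $a>0$. The inequality $t\NN_0\le a\NN_0^2+t^2/(4a)$ then shows that the second factor is $e^{o(n^2)}$. The sum over $n$ converges.
\end{proof}

\section{Case of $k\to\infty$}\label{sec:largek}

The scaling relation predicts fluctuations of $w$ of size at most $1/k$. The familiar logarithmic growth of the number variance makes the true fluctuations larger. To turn this into a total variation estimate we use standard facts on log-concave laws \cite{SW,LV}. They are closed under linear images and weak limits, and marginals of log-concave functions are log-concave. On the line, weak convergence of log-concave laws implies convergence of moments, and a log-concave density of variance $\sigma^2$ is at most $1/\sigma$.

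Let $g_j=\lambda_j-\lambda_{j-1}$. Under $\PP^0$ this sequence is stationary with mean one. The Fatou argument of Sec.~\ref{sec:bulk} shows that $(g_1,\dots,g_n)$ is the weak limit of the rescaled spacings following a uniformly chosen eigenphase of the circular ensemble. The density $\prod_{j<l}\sin^\beta((\theta_l-\theta_j)/2)$ is log-concave on $0=\theta_0<\dots<\theta_{N-1}<2\pi$. Thus every finite linear combination of the $g_j$ has a log-concave law.

Set
\[
Y_n=\frac{g_1+\dots+g_n-n}{\sqrt{2\log n/(\beta\pi^2)}} .
\]
Under the stationary law, with labels chosen so that $\lambda_0\le0<\lambda_1$, the gaps have law $g_1\PP^0$ by Palm inversion. Inverting the counting function in (S4) shows that, under this law, $Y_n$ converges to a standard Gaussian $Y$.

We remove the factor $g_1$ by an averaging argument going back to Eagleson \cite{Eagleson}. A fixed shift of labels changes $Y_n$ by a quantity tending to zero in probability. Hence $\EE^0[g_jf(Y_n)]\to\EE f(Y)$ for each fixed $j$ and each bounded Lipschitz $f$. The average $(g_1+\dots+g_J)/J$ tends to one in probability under $g_1\PP^0$, and so under the equivalent measure $\PP^0$. Being nonnegative with mean one, it converges in $L^1(\PP^0)$. Averaging over $j\le J$ and letting $J\to\infty$ gives $\EE^0f(Y_n)\to\EE f(Y)$.

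By log-concavity the variances converge as well. Therefore
\begin{equation}\label{variance}
\Var(s_1-s_2)=2\Var s_1+2\Var s_2-\Var(s_1+s_2)\sim\frac{6\log k}{\beta\pi^2}.
\end{equation}
Now $w-\frac12=(s_1-s_2)/(2L)$, and $L$ has mean $2k$. Chebyshev's inequality and the density bound give, for large $k$,
\begin{equation}\label{wide}
\PP^0\big(|w-\tfrac12|\le t/k\big)\le\PP^0(L>3k)+\PP^0(|s_1-s_2|\le6t)\le C\Big(\frac{\log k}{k^2}+\frac t{\sqrt{\log k}}\Big),
\end{equation}
with $C$ depending only on $\beta$.

We compare this with the two nearest neighbor laws of index $b=\beta'$. The density (\ref{wsurmise}) is $[w(1-w)]^b$ times a nonincreasing function of $|w-\frac12|$. The same holds for $w=g_1/(g_1+g_2)$ in the circular ensemble of index $b$, conditionally on $g_1+g_2$. Indeed, $\sin t/t$ is log-concave on $(0,\pi)$, so the density of $(g_1,g_2)$ is $(g_1g_2)^b$ times a log-concave function. By reflection, that function is symmetric in its two arguments.

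Such a nonincreasing factor cannot raise the mean of $(w-\frac12)^2$ above its value $1/(8b+12)$ for the beta density proportional to $[w(1-w)]^b$. This bound passes to the limit $P^1_\infty(\cdot,b)$. Since $\beta'\ge\beta k^2/2$, both comparison laws satisfy
\begin{equation}\label{narrow}
\PP\big(|w-\tfrac12|>t/k\big)\le\frac1{4\beta t^2}.
\end{equation}
Taking $t=(\log k)^{1/6}$ in Eqs.~(\ref{wide}) and (\ref{narrow}) proves Theorem~\ref{thm3}(b).

\section{Case of uncorrelated spectra}\label{sec:poisson}

At $\beta=0$, Theorem~\ref{thm1} applies to independent levels drawn from any log-concave density. It gives the exponents $k-1$ and $-k-1$, uniformly in $N$ and $i$. For levels uniform on $[0,1]$, the function $H$ depends only on $\min x$ and $\max x$, so $F\propto(\diam x)^{-2k}$. Equation~(\ref{Phi}) then returns, for every $N$, the known Poisson density quoted in Ref.~\cite{Bhosale}:
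\[
P^k(r)=\frac{(2k-1)!}{((k-1)!)^2}\,\frac{r^{k-1}}{(1+r)^{2k}} .
\]
Its relative linear coefficient is $-2k$, whereas the surmise gives $-(k+1)/2$. The agreement of the exponents thus needs no repulsion, but the agreement of the next term does. Correspondingly, the error $r^{1+\gamma}$ in Eq.~(\ref{second}) becomes comparable to the linear term as $\beta\to0$.

\section{Summary and conclusions}\label{sec:summary}

The power laws (\ref{powers}), derived earlier for one Gaussian matrix size, hold for all sizes, all positions, all real $\beta\ge0$ and all Schur-concave weights. They follow from a two-sided estimate on the entire density, with constants depending only on $k$ and $\beta$. For this reason they also hold in the bulk limit and in any weak limit taken at an edge. For Gaussian ensembles with $\beta>0$, the quotient $P^k(r)/P(r,\beta')$ has no linear term at either end. The same is true for convex potentials when the block contains neither extreme level.

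In the bulk limit with $\beta>0$, the formula (\ref{surmise}) is exact for no order and no index. For fixed $\beta$, both readings of the scaling relation become asymptotically singular to the true law as $k$ grows.

Two questions remain open. The constants in Eq.~(\ref{compare}) are too large to explain the close numerical fit at small $k$, and better ones would require more than Schur-concavity. Also, the identity $P^k_\infty(\cdot,\beta)=P^1_\infty(\cdot,\beta')$ does hold when $\beta=2/k$, because every $k$-th eigenphase of a circular ensemble with $kN$ levels and index $2/k$ forms a circular ensemble of index $2k$ \cite{ForresterDec}. We have not determined whether this is the only such case with $k\ge2$.

\end{document}
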